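# Matrices Whose Bases Decompose into Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which constraint matrices *every* basis matrix can be put into bordered block diagonal form with a small border. This holds for matrices that have this form themselves, and for network matrices, whose bases are trees. We show that, for matrices with few nonzeros per column, combinations of these two are the only examples, up to a square-root loss. Let $A$ have $m$ linearly independent rows and a bounded number of nonzeros per column, let $\kappa$ be a fixed fraction of $m$, and fix $\delta>0$. Suppose that each basis matrix falls into blocks of at most $\kappa$ rows after $s$ suitable rows are deleted. Then deleting $O(\sqrt{ms}\log^2 m)$ rows from $A$ leaves a generalized network whose nodes are blocks of at most $(1+\delta)\kappa$ rows. Conversely, if deleting $\nu$ rows leaves such a network with blocks of at most $\kappa$ rows, then every basis has a border of size $O(\nu+1)$. Examples with three nonzeros per column show that the first bound is best possible up to the factor $\log^2 m$.

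**Keywords.** basis matrix, bordered block diagonal form, generalized network, side constraints, node separator

**Mathematics Subject Classification.** 90C05, 65F50, 05C40

## 1 Introduction

We study the following question about a real $m\times n$ matrix $A$ of rank $m$. A *basis matrix* of $A$ is a nonsingular $m\times m$ submatrix. A matrix is in *bordered block diagonal form* if its rows are divided into a *border* and *blocks* of at most $\kappa$ rows, so that no column has nonzeros in two blocks. For which $A$ can every basis matrix be brought into this form with a small border? Each basis may use its own border and its own blocks.

Borndörfer, Ferreira, and Martin [1998] computed such decompositions for optimal bases of `Netlib` problems, with parallel LU-factorization in mind. Some bases needed a single border row, others more than half of their rows. A simplex code has to factor many bases, however, and every basis is optimal for some right-hand side and objective. It is therefore natural to look for the cause of decomposability in $A$.

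Two causes are classical. If $A$ decomposes, so do its bases. If $A$ is a network matrix, its bases are trees and decompose very well, although $A$ may need a border of linear size, as in the assignment problem. The two can be combined: the nodes of the network may be blocks, and a few side constraints may be added. Special simplex methods exploit embedded networks, see Glover and Klingman [1981], and Brown, McBride, and Wood [1985] study how to extract them.

We prove a converse for matrices with few nonzeros per column. If all bases have small borders, then $A$ is a network of slightly larger blocks with few side constraints. Up to logarithmic factors, the worst-case number of side constraints is the geometric mean of $m$ and the border size. Rows may be dense, and the nonzero entries are arbitrary; in particular, they need not be generic. We know of no earlier converse of this kind.

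Section 2 states the result and discusses related work. Section 3 develops three tools for matrices without sparse cuts. Section 4 combines them to prove the converse, and Section 5 shows that the square root is necessary.

## 2 Networks of Blocks and Related Problems

Throughout, $A$ has rank $m\ge2$ and at most $w\geq 2$ nonzeros per column, and $\log$ is the binary logarithm. A column *contains* the rows in which it is nonzero, and it *meets* a row set if it contains one of its rows. Columns are *independent on* a row set $V$ if their restrictions to $V$ are linearly independent. They are *parallel on* $V$ if these restrictions are nonzero multiples of each other.

The *row intersection graph* $G$ joins two rows if some column contains both. We write $G_J$ if only the columns in a set $J$ are used. For a graph $H$, let $b_\kappa(H)$ be the least number of nodes whose deletion leaves components of at most $\kappa$ nodes. For a row set $V$ put
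$$s_\kappa(V):=\max\{b_\kappa(G_J[V]) : J \text{ is independent on } V\},$$
and write $s_\kappa(A)$ if $V$ is the set of all rows. Independent sets extend to bases, so $s_\kappa(A)$ is the optimal border size of the worst basis matrix. We do not limit the number of blocks. This only weakens the hypothesis of our converse, and components of at most $\kappa$ rows can always be packed into $\lceil 2m/\kappa\rceil$ blocks.

**2.1 Definition (Network of Blocks)** *Consider a partition of a row set $U$ into blocks, and call a column linking if it meets more than one block. The partition is a network partition if*

*(i) every column meets at most two blocks, and*

*(ii) for every block $W$, the linking columns that meet $W$ are parallel on $W$.*

*The common support in $W$ of these columns is the port of $W$. We denote by $\nu_\kappa(A)$ the least number of rows whose deletion leaves a set that has a network partition into blocks of at most $\kappa$ rows.*

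Thus each block trades a single commodity with the other blocks. Without linking columns we recover block diagonal form. With single rows as blocks we obtain generalized networks, i.e., matrices with at most two nonzeros per column. Larger ports arise, for instance, when every row of a network matrix is written twice and slack columns are appended.

**2.2 Theorem (Decomposable Bases)** *For every $\delta\in(0,1]$ there is a constant $C$ with the following property. If $A$ has $m\geq 2$ linearly independent rows and at most $w\geq 2$ nonzeros per column, and $1\le\kappa\le m$, then*

*(i) $s_\kappa(A)\le w\,\nu_\kappa(A)+2wm/\kappa$,*

*(ii) $\nu_{(1+\delta)\kappa}(A)\le C\,(w\log m)^2\,\lceil\log (m/\kappa)\rceil\,\sqrt{m\,s_\kappa(A)}$.*

Part (ii) is the main result. Part (i) follows from the familiar structure of bases of networks with side constraints.

**Proof of (i).** Delete $\nu:=\nu_\kappa(A)$ rows and take a network partition of the remaining set $U$. Ports have at most $w-1$ rows. Deleting the port of a block separates the rest of that block from all other blocks.

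Fix a basis. Its linking columns become independent on $U$ after at most $\nu$ of them are omitted. For each omitted column, delete the port of one of its blocks. View the other linking columns as edges of a multigraph on the blocks. On $U$, the edges among any $p$ blocks span a space of dimension at most $p$. Hence each component has at most one cycle.

Weight the blocks by their sizes. Deleting at most $m/\kappa$ nodes destroys the cycles in components of weight greater than $\kappa$. In the resulting trees, repeatedly delete a deepest node whose subtree weighs more than $\kappa$. This happens at most $m/\kappa$ times. We delete the ports of all these nodes, for a total of at most $\nu+(w-1)(\nu+2m/\kappa)$ rows. $\square$

We need two simple properties of $s_\kappa$.

**2.3 Lemma** *(i) If $V_1,\dots,V_p\subseteq V$ are disjoint and no column meets two of them, then $\sum_i s_\kappa(V_i)\le s_\kappa(V)$.*

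*(ii) If $G[V]$ is connected and $|V|>\kappa$, then $s_\kappa(V)\ge1$.*

**Proof.** For (i), if $J_i$ is independent on $V_i$, then $\bigcup_i J_i$ is independent on $V$, and its graph contains the disjoint graphs $G_{J_i}[V_i]$. For (ii), start with one covered row and repeatedly choose a column that contains a covered and an uncovered row of $V$. These columns connect $V$. They are independent because each contains a row that no earlier one contains. $\square$

Our problem is related to two lines of research. The first concerns *separator theorems*. Graphs without small separators contain large minors, see Alon, Seymour, and Thomas [1990], Plotkin, Rao, and Smith [1994], and the survey of Krivelevich [2018]. They even contain large induced minors, see Korhonen and Lokshtanov [2023]. These results do not apply directly, because $G$ can be any graph when $A$ is a network matrix with slacks. We need a minor whose columns are linearly independent and which spreads over almost all rows. From the first two papers we borrow the device of shrinking a territory and discarding branch sets that no longer touch it.

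The second line concerns *obstructions that force a network*. Chudnovsky and Seymour [2010] show that a graph without an induced tree through three given nodes resembles a line graph. Geelen, Gerards, and Whittle [2026] consider a highly connected representable matroid in which no circuit contains three of four given independent elements, and obtain a representation with at most two nonzeros per column. Lemma 3.3 below is a dichotomy in this spirit. It allows no row operations, and it bounds the weight of the structure found.

## 3 Investigations of Expanding Matrices

A *separation* of a graph is a pair $(X,Y)$ of node sets that cover all nodes, with no edge between $X\setminus Y$ and $Y\setminus X$. Given node weights $\lambda\ge1$ and $\eta>0$, the graph is *$\eta$-expanding* if every separation satisfies
$$|X\cap Y|\ge\eta\min\{\lambda(X),\lambda(Y)\}.$$
Such a graph is connected, every node has weight at most $1/\eta$, and $\eta\le1$. If no weights are mentioned, they are all one.

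### 3.1 Paths and Forests

The first lemma applies region growing, as in Leighton and Rao [1999], to the dual of a minimum cost flow.

**3.1 Lemma (Light Paths)** *Let an $\eta$-expanding graph of total weight $\Lambda$ contain $k$ disjoint paths from a set $P$ to a set $Q$. Then it contains $k$ such paths of total weight at most $4k(1+\ln\Lambda)/\eta$.*

**Proof.** Take $k$ such paths of minimum total weight. Replace each node $v$ by an arc $v^-v^+$ of capacity one and cost $\lambda(v)$. Replace each edge $uv$ by uncapacitated arcs $u^+v^-$ and $v^+u^-$ of cost zero. The paths form a minimum cost flow. Let $\pi$ be optimal potentials and put
$$I_v:=\big[\pi(v^-),\ \max\{\pi(v^+),\pi(v^-)+\lambda(v)\}\big].$$
By dual feasibility and complementary slackness, adjacent nodes have intersecting intervals. Along each path, every interval begins where the previous one ends. Moreover $|I_v|\ge\lambda(v)$, with equality for nodes off the paths.

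Spread the mass $\lambda(v)$ uniformly over $I_v$. Let $F(t)$ be the total mass to the left of $t$, and let $\mu:=\min\{F,\Lambda-F\}$. The nodes whose intervals meet $(-\infty,t]$ and those whose intervals meet $[t,\infty)$ form a separation. So at least $\eta\mu(t)$ intervals contain $t$. For all but finitely many $t$, at most $k$ of them belong to path nodes, which gives $F'(t)\ge\eta\mu(t)-k$.

On the set where $\mu\ge2k/\eta$ we thus have $F'\ge\eta\mu/2$. This set is therefore an interval of length at most $4\ln\Lambda/\eta$, and the paths have mass density at most $k$ on it. The total mass outside it is at most $4k/\eta$. $\square$

Next we cover the rows by shallow trees of similar sizes, using independent columns. The rounds of pairings in Step 2 follow an idea of Ravi [1994].

**3.2 Lemma (Forest)** *There is an absolute constant $c\geq 1$ such that the following holds. Let $G[V]$ be $\varepsilon$-expanding with $|V|=N\ge2$, and let $L$ be an integer with $cw/\varepsilon^2\le L\le N$. Then $G[V]$ has a rooted spanning forest, and each forest edge can be assigned a column containing both its ends, such that*

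*(i) the set of these forest columns is independent on $V$ (one column may serve several edges),*

*(ii) every tree has at most $cwL\log N$ rows, and all but at most one have at least $L$ rows,*

*(iii) every tree has depth at most $c\log^2N/\varepsilon$.*

**Proof.** We ignore rows outside $V$ and use three operations on rooted trees.

- To *attach* a column at a tree row that it contains, make all its rows that are not yet in the tree children of that row. If there are none, skip the column. Successively attached columns are independent.
- To *copy* a rooted tree $T\subseteq G[V]$, start from its root and scan its rows by increasing depth. If the current row is not yet in the copy, attach at its $T$-parent a column containing both. The copy contains all rows of $T$ and is no deeper than $T$. If $T$ has maximum degree $\Delta$, every row of the copy has at most $w\Delta$ children.
- To *cut* a tree at $t$, repeatedly split off the subtree of a deepest row whose remaining subtree has at least $t$ rows. All parts, except possibly that of the root, have at least $t$ rows. Within a part, every child of the top row has a subtree of fewer than $t$ rows.

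*Step 1.* Win [1989] proved that a connected graph has a spanning tree of maximum degree at most $\Delta\geq 2$ if deleting any node set $S$ leaves at most $(\Delta-2)|S|+2$ components. By expansion, $G[V]-S$ has at most $2|S|/\varepsilon+1$ components. So there is a spanning tree of maximum degree $O(1/\varepsilon)$. Let $T_1$ be its copy, and cut $T_1$ at $\sigma:=\lceil1/\varepsilon\rceil$. The parts have depth at most $\sigma$ and $O(w/\varepsilon^2)$ rows, hence at most $L$ rows if $c$ is large. Call the top rows of the parts with at least $\sigma$ rows *terminals*.

*Step 2.* Any two disjoint sets $P,Q$ of $k$ terminals each are joined by $\lceil k/2\rceil$ disjoint paths. Otherwise Menger's theorem gives a separation with $P\subseteq X$, $Q\subseteq Y$ and $|X\cap Y|<k/2$. Each of $X$ and $Y$ then contains more than $k/2$ entire parts of size at least $\sigma$, contradicting expansion.

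Initially all terminals are active. While $t\ge2$ are active, choose $P$ and $Q$ among them with $k=\lfloor t/2\rfloor$. By Lemma 3.1, we can choose the paths so that at least $k/4$ of them have $O(\log N/\varepsilon)$ nodes. Keep these paths and deactivate their ends in $P$. After $O(\log N)$ rounds one terminal remains, and we join it to the root of $T_1$ by a shortest path.

Let $T_2$ be a breadth-first tree of the union of all kept paths, with the same root as $T_1$. It has maximum degree $O(\log N)$ and depth $O(\log^2N/\varepsilon)$, and it contains the top row of every part.

*Step 3.* Copy $T_2$ and call the result the *trunk*. Then attach the columns of $T_1$ in their original order at their original rows. At each moment, all rows present at the corresponding moment of Step 1 are present again. Hence the attachments are possible, and every row outside the trunk receives its $T_1$-parent. The rows whose nearest trunk ancestor is $v$ therefore lie in the part of $v$.

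The resulting spanning tree has depth $O(\log^2N/\varepsilon)$. Cut it at $L$. Each row has $O(w\log N)$ children in the trunk, and the subtrees of its other children have at most $L$ rows in total. So every tree obtained has $O(wL\log N)$ rows. $\square$

### 3.2 Links

Let $U$ be a row set, and let $E_1,E_2$ be nonempty sets of columns that meet $U$. We call their members *end columns*. A *route* is a sequence $e_0,r_1,e_1,\dots,r_p,e_p$ of distinct columns $e_i$ and distinct rows $r_i\in U$, where $p\ge0$, $e_0\in E_1$, $e_p\in E_2$, and $r_i$ lies in $e_{i-1}$ and $e_i$. Its weight is that of its rows.

A *link* is a route together with one more row $z\in U$ such that its columns are independent on $\{r_1,\dots,r_p,z\}$. These rows are its *pivots*, and their weight is the weight of the link. A link lets us close a cycle without losing independence. The next lemma says that only a network can prevent this.

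**3.3 Lemma (Link or Network)** *Let $G[U]$ be $\eta$-expanding for weights $\lambda\geq 1$ of total $\Lambda$. Then at least one of the following holds.*

*(a) There is a link of weight $O(w^2(1+\ln\Lambda)/\eta)$.*

*(b) $U$ has a network partition in which every block $W$ has a set $P(W)\subseteq W$ of at most $w$ rows such that linking columns and end columns meet $W$ only in $P(W)$.*

**Proof.** A column in $E_1\cap E_2$ gives a link with $p=0$, so assume that there is none.

*Step 1: Reduction.* Given a partition of $U$, call a column *outer* if it is linking or an end column. Call the partition *admissible* if, for every block $W$, the outer columns that meet $W$ are parallel on $W$. The partition into single rows is admissible. Choose an admissible partition with the fewest blocks.

Every block $W$ is met by an outer column. Let $P(W)$ be the common support of these columns in $W$, pick one row from each $P(W)$, and let $R$ be the set of picked rows. The restriction of an outer column to a block is its entry in the picked row times a fixed vector. If every column meets at most two blocks, (b) holds. So assume that some column $f$ contains three rows of $R$.

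A separation $(X,Y)$ of $G[R]$ yields one of $G[U]$. On one side take the blocks of $X$. On the other take the blocks of $Y\setminus X$ and the sets $P(W)$ of the blocks of $X\cap Y$. Hence $G[R]$ is $(\eta/w)$-expanding for $\lambda$. Put $\ell_0:=4w(1+\ln\Lambda)/\eta$.

From now on we consider only rows of $R$ and outer columns. A column *leaves* $X\subseteq R$ if it meets $X$ and either meets $R\setminus X$ or is an end column. Since no blocks can be merged,

$$\text{for no } X\subseteq R \text{ with } |X|\ge2 \text{ are all columns leaving } X \text{ parallel on } X. \tag{1}$$

*Step 2: Chains.* A route is *induced* if each $r_i$ lies in no column of the route other than $e_{i-1}$ and $e_i$. An induced route is a *chain* if every row in one of its columns lies in exactly two of them, these two are consecutive, and consecutive columns are parallel on their common rows.

We claim that an induced route that is not a chain yields a link whose weight is larger by at most $2/\eta$. On $r_1,\dots,r_p$, its columns satisfy a unique linear relation up to scaling, and all coefficients are nonzero. Any row that violates this relation completes a link. A row lying in exactly one column violates it. So does a row $z$ lying only in $e_{i-1}$ and $e_i$, unless these columns are parallel on $\{r_i,z\}$.

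In the remaining case, some row $z$ lies first in $e_i$ and last in $e_j$, with $j\ge i+2$. Pass from $e_i$ to $e_j$ through $z$. The new route is induced, and $r_{i+1}$ lies in exactly one of its columns. This proves the claim.

*Step 3: A first route.* There are two disjoint paths in $G[R]$ that end in rows of $f$, one starting in a row of a column of $E_1$ and the other in a row of a column of $E_2$. Otherwise, by Menger's theorem and connectivity, a single row $z$ meets all paths from rows of end columns to rows of $f$. Let $X$ consist of $z$ and the component of $G[R]-z$ that contains the other rows of $f$. All columns leaving $X$ meet it only in $z$, contradicting (1).

By Lemma 3.1 we may assume that the two paths have total weight at most $2\ell_0$. Take their rows, the two end columns, the column $f$, and one column for each path edge. Within this system choose a shortest route $e_0,r_1,\dots,e_p$ between the two end columns. It is induced.

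One of its columns contains a row other than $r_1,\dots,r_p$. Otherwise $r_1$ and $r_p$ would be the starting rows of the two paths, and each inner column would have just two rows, both on the same path. The route could then not pass from one path to the other.

By Step 2 we may assume that the route is a chain. Let the *joint* $R_j$ be the set of common rows of $e_{j-1}$ and $e_j$. The joints partition the rows of the columns of the chain, so $|R_i|\ge2$ for some $i$.

*Step 4: A detour.* Say that a column *touches* $j\in\{1,\dots,p\}$ if it meets $R_j$. It touches $0$ if it is in $E_1$, and $p+1$ if it is in $E_2$. A *target* is a column that touches an index other than $i$.

Let $X$ consist of $R_i$ and all components of $G[R]-R_i$ that no target meets. Columns leaving $X$ meet it only in $R_i$. By (1), one of them, say $g$, is not parallel to $e_i$ on $R_i$. Either $g$ is an end column, and hence a target, or it meets a component of $G[R]-R_i$ that a target meets as well.

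Two rows $u,v$ in a component of $G[R]-R_i$ are joined there by a path of weight at most $(w+1)\ell_0$. To see this, apply Lemma 3.1 to $R_i\cup\{u\}$ and $R_i\cup\{v\}$ with $k=|R_i|+1$. We thus obtain a row set of at most this weight, disjoint from $R_i$, through which $g$ is connected to a target. Let
$$g=g_0,t_1,g_1,\dots,t_q,g_q$$
be a shortest such connection through these rows. It is induced, and only $g_q$ is a target. Consequently no $t_k$ lies in a joint, and no $g_k$ is a column of the chain.

Let $a$ and $b$ be the smallest and largest index that $g_q$ touches. In the two routes below, old and new columns are connected through a common row of the relevant joint, and empty ranges are omitted.

If $a<i<b$, the columns $e_0,\dots,e_{a-1},g_q,e_b,\dots,e_p$ form an induced route. It is not a chain, because some row lies only in $g_q$. This row is $t_q$ if $q>0$, and a row of $R_i$ if $q=0$.

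Otherwise we may assume by symmetry that $i\le a$ and $i<b$. Let $g_k$ be the last column of the connection that meets $R_i$. Then $e_0,\dots,e_{i-1},g_k,\dots,g_q,e_b,\dots,e_p$ form an induced route. If $k>0$, the row $t_k$ lies only in $g_k$. If $k=0$, the only columns of the route that meet $R_i$ are $e_{i-1}$ and $g$, and they are not parallel on $R_i$. Again the route is not a chain.

Step 2 now gives a link of weight at most $(w+3)\ell_0+4/\eta$. $\square$

## 4 A Decomposition Procedure

We first treat a row set without sparse cuts and then recurse. The idea is to join the trees of Lemma 3.2 by links in the pattern of an expander. Success would produce an independent set that needs a large border. So the attempt must fail, and it can only fail by finding a network.

### 4.1 Expanding Row Sets

**4.1 Proposition (Large Network)** *For every $\delta\in(0,1]$ there is a constant $C_0$ such that the following holds. Let $V$ be a set of $N>(1+\delta)\kappa$ rows, where $\kappa\geq 1$, and let $G[V]$ be $\varepsilon$-expanding with*
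$$\varepsilon\ge C_0(w\log N)^2\sqrt{s_\kappa(V)/N}.$$
*Then some $U\subseteq V$ with $|U|\ge N/2$ has a network partition into blocks of at most $\kappa$ rows, and at most $\varepsilon N$ rows of $V\setminus U$ have a neighbor in $U$.*

**Proof.** We ignore rows outside $V$. Put $s:=s_\kappa(V)$, which is at least $1$ by Lemma 2.3.

*Parameters.* Let $\gamma:=\delta/12$, $\eta:=\gamma\varepsilon/4$ and $D:=c\log^2N/\varepsilon$. Let $\ell=O(w^2\log N/\eta)$ be at least $2w/\eta$ and at least the bound in Lemma 3.3 (a) for $\Lambda=2N$. Put
$$L:=\lceil1170\,wD\ell/\gamma^3\rceil,\qquad L':=cwL\log N .$$
Then $L'$ is at most $(w\log N)^4/\varepsilon^2$ times a constant depending on $\delta$. For large $C_0$ we therefore have
$$L\le L'\le sL'<\gamma N. \tag{2}$$
Fix a forest as in Lemma 3.2. At least $(N-L)/L'>s$ of its trees have $L$ or more rows. Its columns are independent, so the definition of $s$ forces $L\le\kappa$.

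*Weights.* A row $r$ *shadows* a row $v$ if $r$ lies in the forest column of an edge on the path from $v$ to its root. Each $v$ is shadowed by at most $wD$ rows. Put
$$\lambda(r):=1+\frac{|\{v: r\text{ shadows }v\}|}{wD}.$$
Then $\lambda(V)\le2N$, and a set of weight $t$ shadows at most $wDt$ rows.

*Pattern.* Divide the rows of each tree of size at least $L$ arbitrarily into *units* of between $L$ and $2L$ rows. By (2), the number $h$ of units satisfies $s<N/(4L)\le h\le N/L$.

There is a list of $M:=\lceil64h/\gamma^2\rceil$ pairs of units such that at least $h$ pairs run between any two disjoint families of at least $\gamma h/2$ units. Indeed, for independent random pairs the expected number is at least $16h$. By Chernoff's bound, two given families fail with probability at most $e^{-2h}$, and there are at most $3^h$ choices of families. Since $M\le65N/(\gamma^2L)$,
$$3M\cdot wD\ell\le\gamma N/6. \tag{3}$$

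*The procedure.* We maintain a set $U$, initially $V$, a set $S$, initially empty, and a collection of *pieces*. A piece has columns, *own rows*, and pivots among its own rows. Its columns are independent on its pivots. When a piece is created, its own rows are removed from $U$, and no row ever returns to $U$. There are three operations.

**Prune.** Suppose that $G[U]$ has a separation with $|X\cap Y|<\eta\min\{\lambda(X),\lambda(Y)\}$, where $|X|\ge|Y|$. Add $X\cap Y$ to $S$ and replace $U$ by $X\setminus Y$. We prune whenever possible, so $G[U]$ is $\eta$-expanding for $\lambda$ when another operation starts.

**Make an arm** for a unit. Choose a row $v\in U$ of the unit that no pivot of an existing piece shadows. Let $O$ consist of $v$ and the rows of $U$ that shadow $v$. While $\lambda(O)<w/\eta$, choose a column that meets both $O$ and $U\setminus O$, declare one of its rows in $U\setminus O$ a pivot, and add all its rows in $U$ to $O$. The arm is the piece with these columns and pivots, own rows $O$, and *seed* $v$.

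**Connect** two arms with own rows $O_1,O_2$. Let $E_i$ be the set of columns that meet both $O_i$ and $U$. If some $E_i$ is empty, discard that arm. Otherwise apply Lemma 3.3.

1. If there is a link of weight at most $\ell$, make it a piece. Its own rows are the rows of $U$ in its columns.
2. If not, consider the network partition. If all blocks have at most $w/\eta$ rows, *stop*.
3. Otherwise let $W$ be a larger block. Add $P(W)$ to $S$, replace $U$ by $W\setminus P(W)$, and discard both arms. Expansion, applied to the separation $(W,(U\setminus W)\cup P(W))$, shows that at most $w/\eta$ rows leave $U$.

We treat the pairs of the list one after another. For each pair we repeatedly make the missing arms for its two units and try to connect them. The pair is *joined* once a link is found. It is *abandoned* once no seed is available for a missing arm. In both cases all pieces existing at that time are kept for good. The procedure terminates, because every new arm makes $U$ smaller.

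*Invariants.* Every row outside $U$ with a neighbor in $U$ belongs to $S$ or is owned by an existing piece, since an arm is discarded only when its own rows have no neighbor left in $U$.

Pruning adds at most $\eta\lambda(Y)$ rows to $S$. Case 3 adds at most $w\le\eta\lambda(O_1)$ rows. All sets $Y$ and $O_1$ charged in this way are disjoint, so $|S|\le2\eta N=\gamma\varepsilon N/2$.

There are never more than $3M$ pieces. Each has pivots of weight at most $\ell$, and hence at most $\ell$ columns. As $D,\ell\ge1/\varepsilon$, it owns at most $w(D+\ell+1)\le3\varepsilon wD\ell$ rows. By (3), existing pivots shadow at most $\gamma N$ rows, and at most $\gamma\varepsilon N$ rows outside $U$ have a neighbor in $U$.

The expansion of $G[V]$ now gives $\min\{|U|,|V\setminus U|\}\le\gamma N$. A single operation retains at least $|U|/2-\gamma N$ rows of $U$, which exceeds $\gamma N$ if $|U|\ge(1-\gamma)N$. By induction, $|U|\ge(1-\gamma)N$ throughout. In particular $\lambda(U)>w/\eta$, so the loop that makes an arm can always be completed.

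If the procedure stops in Case 2, we are done, because $w/\eta\le L\le\kappa$. Suppose that it finishes the list instead.

*An independent set.* Let $J$ consist of the columns of the surviving pieces and the forest columns that contain none of their pivots. The pivots of a piece lie in no column of an earlier piece, because they were still in $U$ after that piece was created. In a linear relation among the columns of $J$, the coefficients therefore vanish piece by piece, starting with the last. The remaining forest columns are independent. Hence $J$ is independent on $V$, and there is a set $Z$ of at most $s$ rows such that all components of $G_J[V]-Z$ have at most $\kappa$ rows.

The seed of a surviving arm is not shadowed by any surviving pivot. For earlier pieces this holds by its choice. All other pivots were chosen in $U$ outside the initial set $O$ of that arm. So the forest columns between a seed and its root belong to $J$.

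*The contradiction.* Call a row *good* if it lies in a unit and in the final set $U$, no surviving pivot shadows it, and its tree avoids $Z$. At most $L+\gamma N+\gamma N+sL'\le4\gamma N$ rows are not good. A good row lies in the same component of $G_J[V]-Z$ as its root.

Since $\kappa<N/(1+\delta)\le(1-6\gamma)N$, the components can be divided into two groups with at least $\gamma N$ good rows each. This gives two disjoint families of at least $\gamma N/(2L)\ge\gamma h/2$ units with good rows. At least $h$ pairs of the list run between them. None of these pairs was abandoned, since a good row would have been available as a seed.

Different pieces own disjoint sets of rows, and $h>s$. So for one of these pairs, the own rows of the two arms and of the link avoid $Z$. The two trees avoid $Z$ as well. Each arm is then connected to its root in $G_J[V]-Z$, and the link connects the arms. But the two roots lie in different groups, a contradiction. $\square$

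### 4.2 Recursion

**Proof of Theorem 2.2 (ii).** Put $K:=C_0(w\log m)^2$. Call a row set *finished* if it has a network partition into blocks of at most $(1+\delta)\kappa$ rows. Subsets of finished sets are finished, and so are sets of at most $(1+\delta)\kappa$ rows.

We claim that from any set $V$ of $N$ rows we can delete at most $3K\sqrt{Ns_\kappa(V)}$ rows so that each remaining component is finished or has at most $N/2$ rows. Let $\varepsilon:=K\sqrt{2s_\kappa(V)/N}$, and suppose that there is an unfinished component $V'$ with more than $N/2$ rows. By Lemma 2.3, $\varepsilon\ge K\sqrt{s_\kappa(V')/|V'|}>0$.

If $G[V']$ is not $\varepsilon$-expanding, take a separation with $|Y|\le|X|$ and $|X\cap Y|<\varepsilon|Y|$. Delete $X\cap Y$ and repeat. A remaining component with more than $N/2$ rows lies in $X\setminus Y$. Hence the sets $Y$ are disjoint, and these steps delete at most $\varepsilon N$ rows in total.

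If $G[V']$ is $\varepsilon$-expanding, apply Proposition 4.1 and delete the neighbors of $U$ in $V'\setminus U$. The components in $U$ are finished, and the others have at most $N/2$ rows. Altogether at most $2\varepsilon N$ rows are deleted, which proves the claim.

Apply the claim to the set of all rows, and then in rounds to all unfinished components $V_1,V_2,\dots$. By the Cauchy–Schwarz inequality and Lemma 2.3, a round deletes at most
$$3K\sum_i\sqrt{|V_i|\,s_\kappa(V_i)}\le3K\sqrt{m\,s_\kappa(A)}$$
rows. After $\lceil\log(m/\kappa)\rceil$ rounds all components are finished. Together their partitions form a network partition. $\square$

If the nonzero pattern leaves no room for a network, decomposable bases force $A$ itself to decompose.

**4.2 Corollary (Common Border)** *In Theorem 2.2, suppose in addition that every row has at most $w$ nonzeros, no column has exactly two nonzeros, and two columns share at most one row. Then, for fixed $\delta$ and $w$,*
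$$b_{(1+\delta)\kappa}(G)=O\big(\log^2m\,\lceil\log(m/\kappa)\rceil\sqrt{m\,s_\kappa(A)}\big).$$

**Proof.** Take an optimal set $Z$ and a network partition for $\nu_{(1+\delta)\kappa}(A)$. Delete all rows of the columns that meet $Z$, at most $w^2|Z|$ in total. Any other linking column has two rows in one block, so it is the only linking column of that block. These columns therefore form disjoint stars on the blocks. By Lemma 2.3, at most $s_\kappa(A)$ remaining components have more than $\kappa$ rows. For each of them, delete the port of the center of its star. Now apply Theorem 2.2 (ii). $\square$

## 5 Extremal Examples

The square root in Theorem 2.2 has a topological cause. Our examples are flow problems on surfaces, with explicit bound constraints along a few faces. The underlying graphs have large separators for their genus, like those of Gilbert, Hutchinson, and Tarjan [1984].

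**5.1 Theorem (Tightness)** *For every even $g\ge4$ and every integer $q\ge20$ there is a $0/{\pm1}$ matrix $A$ with $m=g(q^2+q-1)$ linearly independent rows and at most three nonzeros per column such that, with absolute constants,*
$$s_{m/4}(A)=O(g)\qquad\text{and}\qquad\nu_{2m/3}(A)=\Omega(\sqrt{mg}).$$

**Proof.** For some absolute $c_0>0$ there is a cubic graph on $g$ nodes in which deleting fewer than $c_0g$ nodes always leaves a component with at least $0.9g$ nodes. For large $g$ this follows from the expansion of random cubic graphs, see Bollobás [1988]. For bounded $g$, connectivity suffices.

Replace each node by a $q\times q$ grid, and assign its three edges to the left, top and right side. Replace each edge by a matching that joins the two assigned sides in order. Take the node-arc incidence matrix of any orientation of this graph. For each arc on the bottom side of a grid, add a *bound row* with a single $1$ in that arc. Finally append an identity matrix.

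*The bases.* The non-bottom arcs of a basis form a forest. Extend it to a spanning tree $T$ of non-bottom arcs. Form $H$ from $T$ by adding all bottom arcs, one node per grid adjacent to its bottom side, and a node $u$ adjacent to these $g$ new nodes.

Draw each grid with its new node in a disc, and $u$ in a further disc. Connect the discs by one band for each matching and for each edge at $u$. This shows that $H$ has Euler genus at most $3g/2$. Take a cellular embedding of at most this genus.

As $H$ is connected and not a tree, every face boundary contains a cycle. It thus contains an edge outside $T$, and hence a node at distance at most $2$ from $u$. Insert into each face a node adjacent to its boundary. The resulting graph has radius at most $4$.

A graph of Euler genus $\rho$ and radius $d$ has treewidth at most $(2\rho+3)d$, see Theorem 15 of Dujmović, Morin, and Wood [2017]. So $H$ has treewidth $O(g)$. This remains true when each bound row is joined to the two ends of its arc. Deleting a suitable bag halves a component, so a constant number of bags leaves components of at most $m/4$ rows. Hence $s_{m/4}(A)=O(g)$.

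*The matrix.* Let $Z$ be a set of fewer than $c_0gq/10$ rows. Call a grid *clean* if fewer than $q/10$ of its node rows and bound rows lie in $Z$. Some $0.9g$ or more clean grids form a connected subgraph of the cubic graph.

In each of them, more than $0.9q$ lines in either direction avoid $Z$. These lines contain a subdivided grid, which is 2-connected and has at least $0.81q^2$ nodes. For adjacent clean grids, two such lines continue across the matching and join the subdivided grids by disjoint paths. Moreover, a clean grid has a bottom arc whose bound row and two vertical lines avoid $Z$, and we can add this arc as part of an ear.

We obtain a 2-connected graph $\Gamma$ that avoids $Z$ and has at least $0.729gq^2>2m/3$ nodes. It contains a bottom arc $xy$ whose bound row $r$ is not in $Z$.

Suppose that the rows outside $Z$ have a network partition into blocks of at most $2m/3$ rows. No block contains all of $\Gamma$. The arcs of $\Gamma$ that leave a block all contain its port, so they have the same end in that block. As $\Gamma$ has no cut node, each block contains at most one node of $\Gamma$.

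The column $xy$ meets only two blocks, so $r$ lies in the block of $x$, say, and hence in its port. But a second arc of $\Gamma$ at $x$ is linking and does not contain $r$, a contradiction. Thus $\nu_{2m/3}(A)\ge c_0gq/10=\Omega(\sqrt{mg})$. $\square$

For $w=3$, $\kappa=m/4$ and any fixed $\delta\le1$, Theorem 2.2 (ii) is therefore best possible up to the factor $\log^2m$.

## Summary and Conclusions

Consider a class of full row rank matrices with a bounded number of nonzeros per column. By Theorem 2.2, the following are equivalent: for every fixed ratio $\kappa/m$ all bases have borders of size $m^{1-\Omega(1)}$, and for every fixed ratio $\kappa/m$ the matrices are networks of blocks with $m^{1-\Omega(1)}$ side constraints. Borders of size $s$ can correspond to about $\sqrt{ms}$ side constraints, but not to substantially more.

We have not determined the correct logarithmic factors or the correct dependence on $w$, and we make no claim about running times. Our borders also refer to whole basis matrices. Simplex codes first remove the triangular part, which is often almost everything, see Luce et al. [2009]. It remains open for which matrices the non-triangular part of every basis decomposes.
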